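\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}
\title{Rough Concept Analysis on Modular Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Starting from the construction which turns the rough sets of an approximation space into an algebra, we ask when it carries over to the strict approximations of amenable rough formal contexts. For finite (more generally, finitary) contexts, we show that it does so for all concept lattices in a given lattice variety if and only if that variety is modular. In every other variety it fails on six objects, and recognizing a rough concept is NP-complete. We then describe the Kent algebras of the amenable contexts whose concept lattice is modular and of finite length. They are finite products of connected ones; the connected ones of rank at least two are subdirect products of projective geometries with normal spreads; and those of rank at least three are classified up to isomorphism.
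\end{abstract}

\section{Introduction}

This paper belongs to the algebraic study of Kent's Rough Concept Analysis \cite{Kent} which was begun by Greco, Jipsen, Manoorkar, Palmigiano and Tzimoulis \cite{GJMPT} and pursued in \cite{RoughConcepts,Labelled}. In \cite{GJMPT}, an \emph{amenable} indiscernibility relation on the objects of a formal context is shown to induce strict operators $\Box_s,\Diamond_s$ and lax operators $\Box_\ell,\Diamond_\ell$ on the concept lattice. The resulting \emph{Kent algebras} are then specialized by axioms borrowed from rough algebras. One of these, K-IA3$_s$, says that the order between two elements is determined by their strict approximations. In the classical theory this axiom comes from a construction: one passes from sets to their pairs of approximations, and these pairs form a lattice \cite{Pomykala,GW,BC}. The question we address is \emph{how far beyond distributivity this construction survives, and what the amenable contexts look like where it does.} As far as we know, it has not been considered before.

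On the algebraic side, the boundary is the modular law. If an amenable context is finitary and its concept lattice is modular, then the pairs $(\Box_sc,\Diamond_sc)$ form a complete K-IA3$_s$ algebra, which we describe explicitly (Theorem~\ref{thm:pairs}). In every nonmodular variety of lattices, on the other hand, there is a finite concept lattice for which the pairs do not form a lattice (Theorem~\ref{thm:dichotomy}). The closest earlier results keep the Boolean algebra of all subsets and weaken the equivalence relation: rough sets still form a lattice for quasiorders \cite{JRV}, but need not do so for tolerances (cf.~\cite{JR} for a recent account). Ganter \cite{Ganter} admits arbitrary interior and closure operators, and studies the lattice \emph{generated} by the pairs. Here we keep the equivalence relation, vary the lattice, and determine in which varieties the pairs themselves suffice.

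On the geometric side, modularity makes amenability very rigid. On the context of points and hyperplanes of a finite-dimensional projective space, the amenable relations turn out to be exactly the \emph{normal spreads} of projective geometry (cf.~\cite{LV}). Thus the complex and quaternionic Hopf fibrations, and all finite translation planes, give amenable contexts. By a theorem going back to Baer \cite{Baer} and Segre \cite{Segre}, a normal spread of rank at least three consists of the lines of a vector space over a larger division ring. We extend the finite-dimensional case of this theorem from projective spaces to all modular lattices of finite length, assuming neither complementation nor the Arguesian law (Theorems~\ref{thm:subdirect} and~\ref{thm:coordinates}). The role of the pair of division rings is taken over by an array of additive subgroups of a division ring, which is unique up to isomorphism, renumbering and rescaling. Non-Desarguesian planes contribute one further explicit family. In rank two, where all finite translation planes occur, we obtain a subdirect decomposition but no coordinates.

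\section{Preliminaries}
\label{sec:prelim}

This section fixes notation, following \cite{GJMPT}, and lists the classical facts that we use. Lattices are assumed to have at least two elements.

For $T\subseteq A\times X$, $B\subseteq A$ and $Y\subseteq X$, let
\[T^{(0)}[Y]:=\{a\mid aTx\text{ for all }x\in Y\},\qquad T^{(1)}[B]:=\{x\mid aTx\text{ for all }a\in B\}.\]
Given a formal context $\mathbb{P}=(A,X,I)$, we write $B^\uparrow:=I^{(1)}[B]$ and $Y^\downarrow:=I^{(0)}[Y]$, and call the sets of these forms \emph{stable}. A concept $c$ of the concept lattice $\mathbb{P}^+$ has extension $\val{c}$ and intension $\descr{c}$. The context is \emph{finitary} if every $a\in B^{\uparrow\downarrow}$ belongs to $B_0^{\uparrow\downarrow}$ for some finite $B_0\subseteq B$. This holds whenever $\mathbb{P}^+$ has finite length.

A \emph{rough formal context} (Rfc) is a pair $\bG=(\mathbb{P},E)$, where $E$ is an equivalence relation on $A$, with classes $(a)_E$. We let
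\[aRx\ \text{ iff }\ bIx\text{ for some }b\in(a)_E,\qquad aSx\ \text{ iff }\ bIx\text{ for all }b\in(a)_E.\]

\begin{definition}
An Rfc is \emph{amenable} if $(a)_E$, $R^{(1)}[a]$, $S^{(1)}[a]$, $R^{(0)}[x]$ and $S^{(0)}[x]$ are stable for all $a\in A$ and $x\in X$. In this case $\bG^+$ is the lattice $\mathbb{P}^+$ with the operators given by
\[\val{\Box_sc}=S^{(0)}[\descr{c}],\quad \descr{\Diamond_sc}=S^{(1)}[\val{c}],\quad \val{\Box_\ell c}=R^{(0)}[\descr{c}],\quad \descr{\Diamond_\ell c}=R^{(1)}[\val{c}].\]
\end{definition}

By \cite[Proposition 1]{GJMPT}, $\bG^+$ is a \emph{Kent algebra}. That is, $\Diamond_s\dashv\Box_s$ and $\Diamond_\ell\dashv\Box_\ell$, the maps $\Box_s,\Diamond_\ell$ are interior operators, and $\Diamond_s,\Box_\ell$ are closure operators. A Kent algebra is a \emph{K-IA3$_s$ algebra} if $\Box_sa\leq\Box_sb$ and $\Diamond_sa\leq\Diamond_sb$ together imply $a\leq b$.

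A sublattice is \emph{bounded} if it contains $\bot$ and $\top$. A \emph{projective geometry} is a simple atomistic modular lattice of finite length. Vector spaces are left vector spaces over division rings, and $\Sub_k(V)$ is the lattice of $k$-subspaces of $V$. The following facts are standard (cf.~\cite{Gratzer,Artin}).
\begin{itemize}
\item[M1] In a modular lattice, $x\mapsto x\vee b$ is an isomorphism $[a\wedge b,a]\to[b,a\vee b]$ with inverse $y\mapsto y\wedge a$; these two intervals are \emph{transposes} of each other. If $z_1,\dots,z_m$ are independent, then $(x_i)_i\mapsto\bigvee_ix_i$ is a lattice embedding of $\prod_i[\bot,z_i]$.
\item[M2] A modular lattice of finite length has a height function with $\hgt(a\vee b)+\hgt(a\wedge b)=\hgt(a)+\hgt(b)$, and is a subdirect product of finitely many simple lattices. If it is simple, any two of its prime (i.e.~two-element) intervals are linked by a finite sequence of transposes.
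\item[M3] An atomistic modular lattice of finite length is a finite direct product of projective geometries. It is simple iff there is a third atom below the join of any two distinct atoms. A set of atoms which contains all atoms below the join of any two of its members is the set of atoms below some element.
\item[M4] A projective geometry of length $n\geq3$ is either isomorphic to some $\Sub_K(K^n)$, or has length $3$ and is a non-Desarguesian plane. For $n\geq3$, every isomorphism $\Sub_K(K^n)\to\Sub_{K'}(K'^n)$ is induced by a semilinear bijection.
\end{itemize}

\section{Motivation: from rough sets to rough concepts}
\label{sec:motivation}

Throughout this section, $\bG$ is an amenable Rfc with concept lattice $\bL$. Its \emph{strict kernel} is $\sS:=\Box_s[\bL]$. A \emph{block} is a concept whose extension is an $E$-class. For a block $C$, we let $C^-$ be the meet of all concepts $c$ with $\bot<c\leq C$.

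\begin{lemma}
\label{lem:blocks}
\begin{enumerate}
\item $\sS$ is a complete sublattice of $\bL$, and consists of the concepts whose extension is a union of $E$-classes. Moreover $\val{\bot}=\varnothing$, and the atoms of $\sS$ are the blocks.
\item For every $c\in\bL$, with $C$ ranging over blocks,
\[\Box_sc=\bigvee_{C\leq c}C,\qquad \Diamond_sc=\bigvee_{C\wedge c\neq\bot}C,\qquad \Diamond_\ell c=\bigvee_{C\wedge c\neq\bot}C^-.\]
Hence $\bG^+$ is determined by the pair $(\bL,\sS)$.
\item $\Box_\ell\Diamond_s=\Box_\ell$ and $\Diamond_\ell\Diamond_s=\Diamond_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By definition, $\val{\Box_sc}$ is the union of the classes included in $\val{c}$, which gives the description of $\sS$. By adjunction, the interior operator $\Box_s$ and the closure operator $\Diamond_s$ have the same fixed points, so $\sS$ is closed under all joins and meets. Thus $\val{\bot}$ is a union of classes, and it is included in each class because classes are stable. If it were nonempty it would equal $A$, and $\bL$ would be trivial. The claim on atoms follows.

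2. The first two formulas hold because $\Box_sc$ is the greatest element of $\sS$ below $c$ and $\Diamond_sc$ is the least one above $c$. If $a\in\val{C}$, then $R^{(1)}[a]=\bigcup_{b\in\val{C}}b^\uparrow$ is stable, and $(R^{(1)}[a])^\downarrow=\bigcap_{b\in\val{C}}b^{\uparrow\downarrow}=\val{C^-}$. So $R^{(1)}[a]=\descr{C^-}$, and intersecting over $a\in\val{c}$ gives the third formula. Finally, $\Box_\ell$ is determined by adjunction.

3. The set $\val{\Box_\ell c}$ is a union of classes, so $c\leq\Diamond_sc\leq\Box_\ell c$. Apply $\Box_\ell$ and $\Diamond_\ell$ to these inequalities, and use $\Box_\ell\Box_\ell c=\Box_\ell c$ and $\Diamond_\ell\Box_\ell c=\Diamond_\ell\Diamond_\ell\Box_\ell c\leq\Diamond_\ell c$. \qed
\end{proof}

\begin{definition}
A (strict) \emph{rough concept} of $\bG$ is a pair $\rho(c):=(\Box_sc,\Diamond_sc)$ with $c\in\bL$. We let $\RC(\bG)\subseteq\sS\times\sS$ be the set of rough concepts, ordered coordinatewise.
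\end{definition}

An approximation space $(A,E)$ in the sense of Pawlak \cite{Pawlak} is a finitary amenable Rfc on the context $(A,A,\neq)$, in which all sets are stable. Its rough concepts are exactly its rough sets.\footnote{Kent \cite{Kent} uses the term for what amounts to the pair $(\Box_sc,\Box_\ell c)$. On an amenable Rfc those pairs always form a complete lattice, as both operators preserve all meets. However, they do not specialize to rough sets: on $(A,A,\neq)$, the operator $\Box_\ell$ adds every non-singleton class to every set.} The next proposition shows that the existence of joins and meets is the only obstacle to the classical construction.

\begin{proposition}
\label{prop:quotient}
If $\RC(\bG)$ is a lattice, then the assignments $f\rho(c):=\rho(fc)$, for $f\in\{\Box_s,\Diamond_s,\Box_\ell,\Diamond_\ell\}$, make it a K-IA3$_s$ algebra.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:blocks}.3, $\rho(c)\leq\rho(d)$ implies $fc\leq fd$ for each of the four operators. So the induced operators are well defined and monotone. Since $\rho$ is monotone and onto, they inherit all inequalities between composites of operators, including the units and counits of the two adjunctions. Finally, $\Box_s(u,v)=(u,u)$ and $\Diamond_s(u,v)=(v,v)$, which yields K-IA3$_s$. \qed
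\end{proof}

\section{Algebras of rough concepts}
\label{sec:algebras}

We now determine the lattice varieties in which the hypothesis of Proposition~\ref{prop:quotient} holds for all finitary amenable contexts. For any bounded sublattice $\sS$ of a lattice $\bL$, we refer to the atoms of $\sS$ as \emph{blocks}, and reserve the word \emph{atom} and the interval notation for $\bL$.

\begin{lemma}
\label{lem:exchange}
Let $\sS$ be a bounded sublattice of a modular lattice $\bL$.
\begin{enumerate}
\item If $w\in\sS$ and $C,D$ are blocks with $C\leq w\vee D$ and $C\nleq w$, then $w\vee C=w\vee D$, and $x\mapsto(x\vee w)\wedge D$ is an isomorphism $[\bot,C]\to[\bot,D]$.
\item If $C,D_1,D_2$ are distinct blocks with $C\leq D_1\vee D_2$, and $r\leq C$ is an atom, then there are atoms $r_1\leq D_1$ and $r_2\leq D_2$ with $r\leq r_1\vee r_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We have $w\wedge C=w\wedge D=\bot$. By M1 in $\sS$, the element $w\vee D$ covers $w$ in $\sS$, and so equals $w\vee C$. By M1 in $\bL$, $[\bot,C]\cong[w,w\vee D]\cong[\bot,D]$.

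2. By item 1, $r_1:=(r\vee D_2)\wedge D_1$ and $r_2:=(r\vee D_1)\wedge D_2$ are atoms. Two applications of the modular law give $r_1\vee r_2=(r\vee D_2)\wedge(r\vee D_1)\wedge(D_1\vee D_2)\geq r$. \qed
\end{proof}

A block is \emph{thin} if it is an atom. In an amenable Rfc, this means that all of its objects have the same features.

\begin{theorem}
\label{thm:pairs}
Let $\bG$ be a finitary amenable Rfc with modular concept lattice. A pair $(u,v)\in\sS\times\sS$ is a rough concept iff
\begin{equation}
\label{eq:criterion}
u\leq v\quad\text{and every thin block below $v$ is below $u$.}
\end{equation}
Consequently, $\RC(\bG)$ is a complete sublattice of $\sS\times\sS$ and a K-IA3$_s$ algebra.
\end{theorem}
\begin{proof}
A block is below an element of $\sS$ as soon as one of its objects belongs to that element. Since $\bG$ is finitary, a block below a join of elements of $\sS$ is therefore below a finite subjoin. If $C\leq\bigvee\mathcal{F}$ for a minimal finite set $\mathcal{F}$ of blocks, then $[\bot,C]\cong[\bot,D]$ for every $D\in\mathcal{F}$, by Lemma~\ref{lem:exchange}.1. Hence:
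\begin{quote}
$(*)$ A thin block below the join of a set of blocks is below the join of the thin members of that set.
\end{quote}
A thin block $C$ with $C\wedge c\neq\bot$ is below $c$. So $(*)$ and Lemma~\ref{lem:blocks}.2 show that $\rho(c)$ satisfies \eqref{eq:criterion}.

Conversely, assume \eqref{eq:criterion}. For rough sets, one adds to $u$ a proper part of every class in the boundary; here we do so only for a basis of the boundary. Call a set $\mathcal{B}$ of blocks below $v$ \emph{free} if
\[C\nleq w_C:=u\vee\bigvee(\mathcal{B}\setminus\{C\})\quad\text{for all }C\in\mathcal{B}.\]
This property has finite character, so there is a maximal free set $\mathcal{B}$. If some block $D\leq v$ were not below $u\vee\bigvee\mathcal{B}$, then $\mathcal{B}\cup\{D\}$ would be free, because $C\leq w_C\vee D$ implies $D\leq w_C\vee C$. Hence $v=u\vee\bigvee\mathcal{B}$.

By \eqref{eq:criterion}, no $C\in\mathcal{B}$ is thin, so we can choose $c_C$ with $\bot<c_C<C$. Let $c:=u\vee\bigvee_{C\in\mathcal{B}}c_C$. Then $\Diamond_sc=v$ and $u\leq\Box_sc$. Suppose that a block $D\leq c$ is not below $u$. Take a minimal finite $\mathcal{F}\subseteq\mathcal{B}$ with $D\leq u\vee\bigvee\mathcal{F}$, and any $C\in\mathcal{F}$. By Lemma~\ref{lem:exchange}.1, $C\leq w_C\vee D\leq w_C\vee c_C$. As $C\wedge w_C=\bot$, modularity yields $C=C\wedge(w_C\vee c_C)=c_C$, a contradiction. Thus $\rho(c)=(u,v)$.

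Condition \eqref{eq:criterion} is clearly preserved by arbitrary meets in $\sS\times\sS$, and it is preserved by arbitrary joins thanks to $(*)$. Proposition~\ref{prop:quotient} completes the proof. \qed
\end{proof}

The \emph{recognition problem} asks, given a finite amenable Rfc and $u,v\in\sS$, whether $(u,v)$ is a rough concept.

\begin{theorem}
\label{thm:dichotomy}
Let $\mathsf{V}$ be a variety of lattices, and consider the amenable Rfc's $\bG$ whose concept lattice is in $\mathsf{V}$.
\begin{enumerate}
\item If $\mathsf{V}$ is modular, then $\RC(\bG)$ is a lattice in $\mathsf{V}$ whenever $\bG$ is finitary. The recognition problem restricted to these contexts is solvable in polynomial time.
\item Otherwise, there is such a $\bG$ with six objects for which $\RC(\bG)$ is not a lattice. The recognition problem restricted to these contexts is NP-complete.
\end{enumerate}
\end{theorem}
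\begin{proof}
Item 1 is immediate from Theorem~\ref{thm:pairs}. As to item 2, the problem is in NP, since one can guess the concept $c$. Moreover, $\mathsf{V}$ contains the pentagon $N_5$.

Let $\Phi$ be a formula in conjunctive normal form, with nonempty clauses. We define an Rfc $\bG_\Phi$ of polynomial size. Its set $A$ of objects consists of the literals $y,\bar y$ for each variable $y$, an object $p_\kappa$ for each clause $\kappa$, and an object $t_{\kappa z}$ for each literal $z\in\kappa$. The $E$-classes are the sets $\{y,\bar y\}$ and $C_\kappa:=\{p_\kappa\}\cup\{t_{\kappa z}\mid z\in\kappa\}$. Incidence is membership, and the features are the sets
\[A\setminus\{z\}\ \ (z\text{ a literal}),\qquad A\setminus C_\kappa,\qquad A\setminus\{t_{\kappa z},\bar z\}\ \ (z\in\kappa).\]
A set $B\subseteq A$ is stable iff, for all $\kappa$ and $z\in\kappa$,
\begin{equation}
\label{eq:horn}
t_{\kappa z}\in B\ \Rightarrow\ p_\kappa\in B\qquad\text{and}\qquad p_\kappa,\bar z\in B\ \Rightarrow\ t_{\kappa z}\in B.
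\end{equation}
Indeed, all features satisfy \eqref{eq:horn}. Conversely, let $B$ satisfy \eqref{eq:horn} and $a\notin B$. Then some feature includes $B$ and omits $a$: one of the first kind if $a$ is a literal, one of the second kind if $a\in C_\kappa$ and $p_\kappa\notin B$, and one of the third kind otherwise.

By \eqref{eq:horn}, every union of classes is stable, and hence so are $(a)_E$, $R^{(0)}[x]$ and $S^{(0)}[x]$. The set $S^{(1)}[a]=(a)_E^\uparrow$ is always stable. The set $R^{(1)}[a]$ equals $X$ if $a$ is a literal, and $p_\kappa^\uparrow$ if $a\in C_\kappa$. So $\bG_\Phi$ is amenable.

The join of two stable sets arises from their union by adding those $t_{\kappa z}$ for which $p_\kappa$ and $\bar z$ are in the union. Therefore $B\mapsto B\cap\{p_\kappa,t_{\kappa z},\bar z\}$ is a lattice homomorphism into the pentagon
\[\varnothing,\quad\{p_\kappa\},\quad\{p_\kappa,t_{\kappa z}\},\quad\{\bar z\},\quad\{p_\kappa,t_{\kappa z},\bar z\},\]
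and $B\mapsto B\cap\{z\}$ is one into the two-element chain. These maps separate stable sets, so the concept lattice is in $\mathsf{V}$.

The pair $(\bot,\top)$ is a rough concept iff some stable $B$ meets every class and includes none. Such a $B$ contains exactly one literal for each variable. For each $\kappa$, it contains $p_\kappa$ and omits some $t_{\kappa z}$, whence $\bar z\notin B$ and $z\in B$. So $\Phi$ is satisfiable. Conversely, given a satisfying assignment, let $B$ consist of the true literals, all $p_\kappa$, and the $t_{\kappa z}$ with $z$ false. This proves NP-hardness.

Finally, for $\Phi=y\wedge\bar y$ there are six objects, in the classes $\{y,\bar y\}$, $C_1=\{p_1,t_{1y}\}$ and $C_2=\{p_2,t_{2\bar y}\}$. The stable sets $\{y\}$, $\{p_1,p_2\}$, $C_1\cup\{\bar y,p_2\}$ and $C_2\cup\{y,p_1\}$ give the rough concepts
\[(\varnothing,\{y,\bar y\}),\qquad(\varnothing,C_1\cup C_2),\qquad(C_1,A),\qquad(C_2,A).\]
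A join of the first two would lie below the last two, and so would be $(\varnothing,A)$. This is not a rough concept, as $\Phi$ is unsatisfiable. \qed
\end{proof}

\begin{remark}
Finitarity cannot be dropped, even for distributive lattices. Let $A$ be a circle, let $E$ identify antipodal points, and let the features be the complements of the open arcs shorter than a half circle. The stable subsets of $A$ are the closed sets, and $R=A\times X$, so this Rfc is amenable. The rough concepts of two adjacent closed quarter circles are both below $(\{a,-a\},A)$ for every $a$, and this pair is the rough concept of a closed half circle. Their join would thus be $(\varnothing,A)$, which is not a rough concept because the circle is connected.
\end{remark}

\section{Geometric presentation of modular Kent algebras}
\label{sec:spreads}

We turn to the structure of the algebras $\bG^+$ themselves. In the rest of the paper, $\bL$ is a modular lattice of finite length.

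\begin{definition}
A \emph{spread} of $\bL$ is a bounded sublattice $\sS$ such that every join-irreducible element of $\bL$ is below a block. Its \emph{rank} is the length of $\sS$. It is \emph{connected} if $\sS$ is simple.
\end{definition}

If $p\leq s\in\sS$ and $p$ is join-irreducible, then the block above $p$ is below $s$. So every element of a spread is a join of blocks, and M3 applies to $\sS$. In a connected spread, all the intervals $[\bot,C]$ with $C$ a block are isomorphic, by Lemma~\ref{lem:exchange}.1.

\begin{proposition}
\label{prop:dictionary}
The strict kernel of an amenable Rfc with concept lattice $\bL$ is a spread of $\bL$, and every spread of $\bL$ arises in this way. Hence, up to isomorphism, the modular algebras $\bG^+$ of finite length correspond bijectively to the pairs $(\bL,\sS)$ with $\sS$ a spread.
\end{proposition}
\begin{proof}
Every concept is a finite join of concepts generated by single objects. So a join-irreducible concept is generated by one object, and is below the block of that object.

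Conversely, let $\sS$ be a spread. Let $A$ and $X$ be the sets of join-irreducible and meet-irreducible elements of $\bL$. The concept lattice of $(A,X,\leq)$ is $\bL$, with $\val{c}=\{a\mid a\leq c\}$ and $\descr{c}=\{x\mid c\leq x\}$ (cf.~\cite{GanterWille}). Write $C_a$ for the block above $a$, and let $aEb$ iff $C_a=C_b$. Then $\val{c}$ is a union of classes iff $c\in\sS$, and
\[aSx\ \text{ iff }\ C_a\leq x,\qquad\qquad aRx\ \text{ iff }\ C_a\wedge x\neq\bot.\]
We have $(a)_E=\val{C_a}$ and $S^{(1)}[a]=\descr{C_a}$. Also $S^{(0)}[x]=\val{s}$, where $s$ is the greatest element of $\sS$ below $x$.

As to $R$, suppose $C\wedge x=\bot$ for a block $C$ and some $x\in X$. Then $[\bot,C]\cong[x,x\vee C]$ has exactly one atom, because $x$ is meet-irreducible. Therefore $R^{(1)}[a]=X$ if there are several atoms below $C_a$, while $R^{(1)}[a]=\descr{r}$ if $r$ is the only one. By M3, the stability of $R^{(0)}[x]$ reduces to the following claim: if $C\leq D_1\vee D_2$ are distinct blocks and $D_i\wedge x\neq\bot$ for $i=1,2$, then $C\wedge x\neq\bot$. Suppose not. Then there is exactly one atom $r$ below $C$. By Lemma~\ref{lem:exchange}, there is exactly one atom $r_i$ below $D_i$, and $r\leq r_1\vee r_2\leq x$, a contradiction.

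The last statement follows from Lemma~\ref{lem:blocks}.2. \qed
\end{proof}

\begin{proposition}
\label{prop:product}
The pairs $(\bL,\sS)$ with $\sS$ a spread are exactly the finite direct products of such pairs with connected spreads.
\end{proposition}
\begin{proof}
A finite product of spreads is clearly a spread. Conversely, decompose $\sS$ by M3, and let $z_1,\dots,z_m\in\sS$ correspond to the top elements of the factors. These elements are independent, and each block is below one of them. The image of the embedding $\prod_i[\bot,z_i]\to\bL$ of M1 thus contains all join-irreducibles, so the embedding is onto. The $i$th factor of $\sS$ is a connected spread of $[\bot,z_i]$. \qed
\end{proof}

Lemma~\ref{lem:blocks}.2 shows that, on each connected factor, either $\Diamond_\ell$ is constantly $\bot$, or $\Diamond_\ell c$ is always the join of the atoms below $c$. By Theorem~\ref{thm:pairs}, $\RC(\bG)$ is a product as well. A factor $\sS_i$ contributes $\sS_i$ if its blocks are thin, and $\{(u,v)\in\sS_i^2\mid u\leq v\}$ otherwise. For a finite approximation space, this is the decomposition into two- and three-element chains of Gehrke and Walker \cite{GW}.

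\begin{example}
\label{ex:projective}
Let $\bL=\Sub_k(k^m)$. The blocks of a spread partition the nonzero vectors, in such a way that every sum of blocks is a union of blocks. As $\bL$ is directly indecomposable, the spread is connected, so its blocks have a common dimension $d$ and its rank is $m/d$. Such partitions are known as \emph{normal spreads} \cite[Section 2.1]{LV}. By the proof of Proposition~\ref{prop:dictionary}, they are exactly the amenable relations on the context of points and hyperplanes. For instance, one may call two real lines of $\mathbb{C}^n$ indiscernible when they span the same complex line. Replacing $\mathbb{R}\subseteq\mathbb{C}$ by an extension of finite fields, we see that for finite $k$ there is an amenable relation other than the identity and the total relation iff $m$ is composite.
\end{example}

Every $\bL$ has the spread $\{\bot,\top\}$ of rank one, for which all objects are indiscernible. The next lemma is the reason why higher rank is restrictive.

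\begin{lemma}
\label{lem:atom}
Let $\bL$ have a connected spread of rank at least two. If $p$ is join-irreducible, $r$ is an atom, $p\leq y\vee r$ and $p\nleq y$, then $p$ is an atom.
\end{lemma}
\begin{proof}
Let $C$ be the block above $p$, and let $q:=y\wedge(p\vee r)$. By modularity, $q\vee r=p\vee r$. Moreover $p\nleq q$, and hence $r\nleq q$.

Assume first that $r\nleq C$. By M1, $[\bot,q]\cong[r,p\vee r]\cong[\bot,p]$, so $q$ is join-irreducible and $\hgt(q)=\hgt(p)$. If $q\leq C$, then $q\leq C\wedge(p\vee r)=p$, and so $q=p$, which is false. Hence $q$ is below another block, and $p\wedge q=\bot$. It follows that
\[2\,\hgt(p)=\hgt(p\vee q)\leq\hgt(p\vee r)=\hgt(p)+1,\]
so $p$ is an atom.

Assume now that $r\leq C$, so that $q\leq C$. By M3 and Lemma~\ref{lem:exchange}.1, there are distinct blocks $D_1,D_2\neq C$ with $C\leq D_1\vee D_2$. Take $r_1,r_2$ as in Lemma~\ref{lem:exchange}.2, and let $y':=q\vee r_2$. Then $p\leq q\vee r\leq y'\vee r_1$. Also $y'\wedge C=q$ by modularity, so $p\nleq y'$. Since $r_1\nleq C$, the first case applies to $p$, $y'$ and $r_1$. \qed
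\end{proof}

\begin{lemma}
\label{lem:simple}
If $\bL$ is simple and has a connected spread of rank at least two, then $\bL$ is a projective geometry.
\end{lemma}
\begin{proof}
Call a prime interval $[u,v]$ \emph{atomic} if $v=u\vee r$ for some atom $r$. An upper transpose of an atomic interval is clearly atomic. Let $[u',v']$ be a lower transpose, so that $u'=u\wedge v'$ and $v=u\vee v'$. Choose a join-irreducible $p\leq v'$ with $p\nleq u'$. Then $p\leq u\vee r$ and $p\nleq u$, so $p$ is an atom by Lemma~\ref{lem:atom}, and $[u',v']$ is atomic. By M2, all prime intervals are atomic. In particular, a join-irreducible element is the join of its lower cover and an atom, and so it is an atom. \qed
\end{proof}

We describe subdirect products by a method of Wille \cite{Wille}. Let $\bL\subseteq\prod_{i=1}^t\bL_i$ be subdirect, with projections $\pi_i$. Let $\beta_j(x)$ be the least preimage of $x$ under $\pi_j$, so that $\beta_j\dashv\pi_j$. The maps $\varphi_{ij}:=\pi_i\beta_j:\bL_j\to\bL_i$ preserve joins, and $\beta_j\pi_j\leq\mathrm{id}$ gives
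\begin{equation}
\label{eq:bonds}
\varphi_{ii}=\mathrm{id},\qquad\varphi_{ij}\varphi_{jl}\leq\varphi_{il},\qquad\bL=\{(x_i)_i\mid\varphi_{ij}(x_j)\leq x_i\text{ for all }i,j\}.
\end{equation}
For the inclusion from right to left, note that such a tuple equals $\bigvee_j\beta_j(x_j)$.

\begin{theorem}
\label{thm:subdirect}
Let $\bL$ be modular of finite length, and let $\sS$ be a bounded sublattice which is a projective geometry of length at least two. Then $\sS$ is a spread of $\bL$ iff $\bL$ is a subdirect product of finitely many projective geometries, in each of which the image of $\sS$ is a spread.
\end{theorem}
\begin{proof}
In any subdirect decomposition, each $\pi_i$ is injective on $\sS$, since $\sS$ is simple and $\pi_i(\bot)\neq\pi_i(\top)$.

Let $\sS$ be a spread, and decompose $\bL$ into simple factors $\bL_i$ by M2. Every join-irreducible of $\bL_i$ is the image of a join-irreducible of $\bL$, as one sees by writing a preimage as a join of join-irreducibles. So $\pi_i[\sS]$ is a connected spread of $\bL_i$, and Lemma~\ref{lem:simple} applies.

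Conversely, let $p\in\bL$ be join-irreducible. Since $p=\bigvee_j\beta_j\pi_j(p)$ and each $\pi_j(p)$ is a finite join of atoms, $p=\beta_j(r)$ for some $j$ and some atom $r$ of $\bL_j$. There is a block $C$ with $r\leq\pi_j(C)$, and then $p\leq C$ by adjunction. \qed
\end{proof}

In rank two, by M4, each factor is either $\sS$ itself or a lattice $\Sub_k(k^{2d})$ with $d\geq2$. In the latter case the blocks can be any family of $d$-dimensional subspaces which partitions the nonzero vectors. By Andr\'e's correspondence \cite{Andre}, these families define translation planes, and every finite translation plane is so obtained.

\section{Coordinates for modular Kent algebras}
\label{sec:coordinates}

In rank at least three, both the factors in Theorem~\ref{thm:subdirect} and the maps $\varphi_{ij}$ can be computed.

\begin{definition}
A \emph{pattern} over a division ring $K$ is an array $\Lambda=(\Lambda_{ij})_{1\leq i,j\leq t}$ of additive subgroups of $K$, with $t\geq1$, such that:
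\begin{itemize}
\item[P1] $k_i:=\Lambda_{ii}$ is a division subring over which $K$ has finite left dimension;
\item[P2] $\Lambda_{ij}\Lambda_{jl}\subseteq\Lambda_{il}$;
\item[P3] if $i\neq j$, then $\Lambda_{ij}=0$ or $\Lambda_{ji}=0$.
\end{itemize}
We let $\bL(\Lambda,n)$ be the lattice of all $(U_1,\dots,U_t)\in\prod_i\Sub_{k_i}(K^n)$ such that $\Lambda_{ij}U_j\subseteq U_i$ for all $i,j$. It is equipped with the sublattice of the tuples $(W,\dots,W)$ with $W\in\Sub_K(K^n)$.
\end{definition}

For $v\in K^n$, the tuple $v^{(j)}:=(\Lambda_{ij}v)_i$ belongs to $\bL(\Lambda,n)$ and is below the constant tuple $Kv$. Every element $(U_i)_i$ is a finite join of tuples $v^{(j)}$ with $v\in U_j$. So the distinguished sublattice is a connected spread of rank $n$, and $\bL(\Lambda,n)$ projects onto each $\Sub_{k_j}(K^n)$.

The factors are given by the following known result \cite{Baer,Segre}. We need it over arbitrary division rings, and include a proof in the appendix.

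\begin{lemma}
\label{lem:BS}
Let $V$ be a finite-dimensional $k$-space and $\sS$ a spread of $\Sub_k(V)$ of rank $n\geq3$. Then there are a division ring $K\supseteq k$ and a $k$-linear bijection $V\to K^n$ which carries $\sS$ onto $\Sub_K(K^n)$.
\end{lemma}

The maps between factors are given by the next lemma.

\begin{lemma}
\label{lem:maps}
Let $n\geq2$, and let $k,k'$ be division subrings over which $K$ has finite left dimension. Let $\varphi:\Sub_k(K^n)\to\Sub_{k'}(K^n)$ preserve joins and satisfy $\varphi(Kv)\subseteq Kv$ for all $v$. Then there is an additive subgroup $B\subseteq K$ such that $\varphi(kv)=Bv$ for all $v$, and hence $\varphi(U)=\sum_{v\in U}Bv$ for all $U$.
\end{lemma}
\begin{proof}
For $v\neq0$, we have $\varphi(kv)=B_vv$ for a unique additive subgroup $B_v\subseteq K$. Let $v,w$ be $K$-independent. From $kv\subseteq kw+k(v-w)$ we get $B_vv\subseteq B_ww+B_{v-w}(v-w)$. The only expression of $\lambda v$ as a $K$-combination of $w$ and $v-w$ is $\lambda w+\lambda(v-w)$. Hence $B_v\subseteq B_w$, and equality holds by symmetry. Two dependent nonzero vectors are both independent of some third vector, so all the $B_v$ coincide. \qed
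\end{proof}

\begin{theorem}
\label{thm:coordinates}
Up to isomorphism, the modular lattices of finite length with a connected spread of rank $n\geq3$ are exactly the following:
\begin{enumerate}
\item the lattices $\bL(\Lambda,n)$, where $\Lambda$ is a pattern over a division ring;
\item for $n=3$, the lattices of monotone maps from a finite nonempty poset into a non-Desarguesian plane, with the spread of constant maps.
\end{enumerate}
Patterns $\Lambda$ over $K$ and $\Lambda'$ over $K'$ give isomorphic pairs iff they have the same size and, after a renumbering of the indices,
\begin{equation}
\label{eq:equiv}
\Lambda'_{ij}=\lambda_i\,\sigma(\Lambda_{ij})\,\lambda_j^{-1}\quad\text{for all }i,j,
\end{equation}
for some isomorphism $\sigma:K\to K'$ and nonzero $\lambda_1,\dots,\lambda_t\in K'$. In item 2, the plane and the poset are unique up to isomorphism.
\end{theorem}
\begin{proof}
We have seen that item 1 gives connected spreads, and item 2 does so by Theorem~\ref{thm:subdirect}. Conversely, let $\sS$ be a connected spread of $\bL$ of rank $n\geq3$. Decompose $\bL$ as in Theorem~\ref{thm:subdirect}, omitting repetitions so that the $\pi_i$ have distinct kernels. If the blocks of $\bL_i$ have height $d_i$, then $\bL_i$ has length $nd_i$. If $d_i=1$, then $\bL_i=\pi_i[\sS]$. If $d_i\geq2$, then by M4 and Lemma~\ref{lem:BS},
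\begin{equation}
\label{eq:factor}
(\bL_i,\pi_i[\sS])\cong(\Sub_{k_i}(K_i^n),\Sub_{K_i}(K_i^n))\quad\text{for some division rings }k_i\subseteq K_i.
\end{equation}

\emph{The non-Desarguesian case.} If $\sS$ is a non-Desarguesian plane, then \eqref{eq:factor} is impossible. So every $\bL_i$ can be identified with $\sS$ via $\pi_i$. By \eqref{eq:bonds}, $\varphi_{ij}(C)\in\{\bot,C\}$ for every block $C$. Suppose that $\varphi_{ij}(C)=C$ and $\varphi_{ij}(D)=\bot$, and let $F$ be a third block below $C\vee D$. Then $C\leq\varphi_{ij}(D\vee F)\leq F$, which is absurd. So each $\varphi_{ij}$ is either the identity or constantly $\bot$. Let $j\preceq i$ iff $\varphi_{ij}=\mathrm{id}$. By \eqref{eq:bonds}, this is a preorder and $\bL$ consists of the monotone maps. The preorder is antisymmetric because the kernels are distinct. The interval below a block is the lattice of up-sets of this poset, and so determines it.

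\emph{The Desarguesian case.} Otherwise, by M4 we may assume that $\sS=\Sub_K(K^n)$. Then \eqref{eq:factor} holds also when $d_i=1$. By M4, the restriction of $\pi_i$ to $\sS$ is induced by a semilinear bijection $K^n\to K_i^n$. Pulling back along it, we may assume that $K_i=K$, that $\bL_i=\Sub_{k_i}(K^n)$, and that $\pi_i(W)=W$ for all $W\in\sS$. By \eqref{eq:bonds}, $\varphi_{ij}(W)\subseteq W$ for $W\in\sS$. So Lemma~\ref{lem:maps} provides subgroups $\Lambda_{ij}\subseteq K$ with $\varphi_{ij}(k_jv)=\Lambda_{ij}v$. The three statements in \eqref{eq:bonds} now give P1, P2 and $\bL=\bL(\Lambda,n)$. As to P3, let $\alpha\in\Lambda_{ij}$ and $\alpha'\in\Lambda_{ji}$ be nonzero. Then $\alpha\alpha'\in k_i$, and every element of $\bL$ satisfies
\[U_i=\alpha\alpha'U_i\subseteq\alpha U_j\subseteq U_i.\]
Thus $\pi_i$ and $\pi_j$ have the same kernel, and $i=j$.

\emph{Uniqueness of the pattern.} If \eqref{eq:equiv} holds, then $(U_i)_i\mapsto(\lambda_i\,\sigma(U_i))_i$ is an isomorphism of pairs. Conversely, let $\psi:\bL(\Lambda,n)\to\bL(\Lambda',n)$ be an isomorphism of pairs. On the spreads it is induced by a $\sigma$-semilinear bijection. Applying this bijection in each coordinate replaces $\Lambda$ by $\sigma(\Lambda)$, so we may assume that $K=K'$ and that $\psi$ fixes every $K$-subspace.

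The projections of $\bL(\Lambda,n)$ have distinct kernels by P3: if $\Lambda_{ij}=0$ and $v\neq0$, then $v^{(j)}$ is sent to $0$ by $\pi_i$ but not by $\pi_j$. Since lattices are congruence distributive, these kernels are all the maximal congruences. The same holds for $\Lambda'$. So the patterns have the same size and, after renumbering, $\psi$ acts coordinatewise by isomorphisms $\psi_i:\Sub_{k_i}(K^n)\to\Sub_{k'_i}(K^n)$ which fix the $K$-subspaces.

Let $B$ and $B'$ be the subgroups given by Lemma~\ref{lem:maps} for $\psi_i$ and $\psi_i^{-1}$, and choose nonzero $\lambda_i\in B$ and $\mu\in B'$. Then $\mu\lambda_iv\in\psi_i^{-1}\psi_i(k_iv)=k_iv$, so $\mu\lambda_i\in k_i$. Therefore
\[\lambda_iU\subseteq\psi_i(U)\subseteq\mu^{-1}U=\lambda_i(\mu\lambda_i)^{-1}U=\lambda_iU,\]
that is, $\psi_i(U)=\lambda_iU$. Finally, testing on $v^{(j)}$ shows that $\Lambda_{ij}$ is the set of all $\alpha\in K$ such that $\alpha U_j\subseteq U_i$ throughout $\bL(\Lambda,n)$, and likewise for $\Lambda'$. This gives \eqref{eq:equiv}. \qed
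\end{proof}

By Proposition~\ref{prop:dictionary}, Theorem~\ref{thm:coordinates} also classifies the corresponding Kent algebras. Its case $t=1$ is the theorem of Baer and Segre. We close with an arithmetical constraint which has no counterpart for approximation spaces.

\begin{corollary}
Let $\bG$ be a finite amenable Rfc with modular concept lattice, whose strict kernel is connected of rank $n\geq2$. If the concepts below some block form a nondistributive lattice, then $E$ has exactly $(q^n-1)/(q-1)$ classes, where $q$ is a prime power but not a prime.
\end{corollary}
\begin{proof}
In some factor of Theorem~\ref{thm:subdirect} the blocks have height $d\geq2$, since otherwise every $[\bot,C]$ would embed in a power of the two-element chain. By M4, this factor is $\Sub_k(k^{nd})$ for a finite field $k$. Count its nonzero vectors, and let $q:=|k|^d$. \qed
\end{proof}

\appendix
\section{Normal spreads of vector spaces}

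We prove Lemma~\ref{lem:BS} by the classical constructions of von Staudt, writing linear maps on the right.

By Example~\ref{ex:projective}, $\sS$ is connected and its blocks have equal dimension. Write $V=C_1\oplus\dots\oplus C_n$ with each $C_i$ a block. By Lemma~\ref{lem:exchange}.1, a block in $C_i\oplus C_j$ other than $C_j$ is the graph of a linear map $C_i\to C_j$, which is zero or bijective. There is a third block in each $C_1\oplus C_j$. So we can identify $V$ with $M^n$, where $C_i=Me_i$, in such a way that every $\Gamma_{1j}(1)$ is a block. Here, for $i\neq j$ and $f\in\mathrm{End}_k(M)$,
\[\Gamma_{ij}(f):=\{me_i-(mf)e_j\mid m\in M\}.\]
Let $K_{ij}:=\{f\mid\Gamma_{ij}(f)\in\sS\}$. For distinct $i,j,l$,
\[(\Gamma_{ij}(f)+\Gamma_{jl}(g))\cap(C_i+C_l)=\Gamma_{il}(fg).\]
As $\Gamma_{j1}(1)=\Gamma_{1j}(1)$, it follows that $1\in K_{ij}$ for all $i\neq j$. Hence $K_{ij}\subseteq K_{il}$ and $K_{jl}\subseteq K_{il}$. Since $n\geq3$, all the $K_{ij}$ are equal to a single set $K$, which is closed under products. Its nonzero members are bijective, and their inverses are in $K$ because $\Gamma_{ij}(f)=\Gamma_{ji}(f^{-1})$. It is closed under sums: for $T:=(\Gamma_{12}(f)+C_3)\cap(\Gamma_{13}(g)+C_2)$ we have
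\[(T+\Gamma_{23}(1))\cap(C_1+C_2)=\Gamma_{12}(f+g).\]

Fix a nonzero $m_0\in M$. For any $m\in M$, the block through $m_0e_1-me_2$ yields $f\in K$ with $m_0f=m$. In particular, for $f\in K$ there is $g\in K$ with $m_0(f+g)=0$, whence $g=-f$. So $K$ is a division ring, and $f\mapsto m_0f$ identifies $K$ with $M$. The scalars of $k$ commute with the right action of $K$, so they act by left multiplications. This embeds $k$ in $K$ and identifies $V$ with $K^n$.

Every $K$-line has a generator $(f_1,\dots,f_n)$ with some $f_i=1$, and then equals
\[\bigcap_{j\neq i}\Big(\Gamma_{ij}(-f_j)+\sum_{l\neq i,j}C_l\Big)\in\sS.\]
It has the dimension of a block, so it is a block. The $K$-lines cover $V$, so there are no other blocks, and $\sS=\Sub_K(K^n)$. \qed

\end{document}
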